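# A CHANGE OF PRECONDITIONER CAN MAKE A TRUNCATED NETWORK INTERIOR POINT METHOD EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the preconditioner can change the number of *outer* iterations of a truncated Newton method for minimum cost flow whose inner solver stops at a fixed relative residual. We assume exact arithmetic, equal primal and dual stepsizes of maximal length, a centered starting point with sufficiently large complementarity, and at least one conjugate gradient step from zero. Under a standard stepsize safeguard, the maximum spanning tree preconditioner reduces complementarity and infeasibility by a factor $\varepsilon$ in $O(mn^2\log(2/\varepsilon))$ iterations on every feasible problem with $m+1$ nodes and $n$ arcs. Without the safeguard the bound is $O(mn^3\log(2/\varepsilon))$, once a pendant arc is appended. With the diagonal preconditioner, or any fixed positive diagonal compensation of the tree, there are five-node networks and values of $\varepsilon$ for which the same method needs $\Omega(1/\varepsilon)$ iterations. This number is exponential in the input length. Adding one inner product to the stopping test gives the safeguarded method an $O(n\log(2/\varepsilon))$ bound for every preconditioner.

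**Key words.** Interior point method, network flows, truncated Newton method, conjugate gradient, preconditioners, iteration complexity.

**1. Introduction.** Network interior point codes compute their search directions by applying the preconditioned conjugate gradient (PCG) algorithm to normal equations

$$A\Theta A^\top\Delta y=\bar b. \tag{1.1}$$

The code PDNET is based on the truncated Newton method of Portugal et al. [17]. That method stops PCG when the Euclidean norm of the residual falls below a fixed fraction of the current primal infeasibility. Júdice et al. [8] compare three preconditioners for it: the diagonal [21], the maximum spanning tree (MST) [18], and the diagonally compensated maximum spanning tree (DCMST) [11]. Their criterion is the speed with which a given system (1.1) is solved, and they find the MST preconditioner the most robust.

We ask whether this choice also affects the number of systems that have to be solved. All three preconditioners deliver directions that pass the same test, so one might expect it to matter little. Table 1.1 shows that it separates polynomial from exponential behavior.

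TABLE 1.1. *Worst-case outer iteration counts for the algorithm of Section 2 on feasible problems. The logarithmic bounds use the safeguarded stepsize. Without the safeguard they need a pendant arc and grow by a factor $n$. The second row holds in both cases.*

| Preconditioner | Stopping test | Iterations |
|---|---|---|
| MST | residual | $O(mn^2\log(2/\varepsilon))$ |
| diagonal, or DCMST with fixed $\phi>0$ | residual | $O(n/\varepsilon)$, and $\Omega(1/\varepsilon)$ with $n=5$ for a sequence $\varepsilon\to0$ |
| any | residual and one inner product | $O(n\log(2/\varepsilon))$ |

Earlier analyses of inexact infeasible methods are of two kinds. The first kind uses a Euclidean residual test in the algorithm of Kojima, Megiddo and Mizuno [9], and obtains convergence provided that the iterates stay bounded [2, 5, 8, 10, 17].

The second kind obtains polynomial bounds by controlling the error differently. Mizuno and Jarre [12] measure the residual in a norm depending on $A$. Monteiro and O'Neal [14] use a maximum weight basis to move the error into the complementarity equations, and require it to be small in a scaled norm. Their bound of $O(n^2\log(1/\varepsilon))$ outer iterations is the closest earlier result, and unlike ours it allows dual infeasibility. Schork and Gondzio [19] also place the error in the complementarity equations. Dexter et al. [7] treat a method without such a correction, but from a feasible start and with absolute tolerances that include the energy norm.

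We know of no earlier polynomial bound for the method of [17] with its own test, and of no result showing that its outer complexity depends on the preconditioner. Our bounds concern this method, and do not compete with the fastest known flow algorithms.

We write $\|\cdot\|$ for the Euclidean norm and $\|a\|_B=(a^\top Ba)^{1/2}$. The ratio of the extreme eigenvalues of $B$ is $\kappa(B)$, and $a\asymp b$ means that $a/b$ lies between two positive constants. Section 2 specifies the algorithm. Section 3 estimates the dual gap along a truncated direction. Sections 4 and 5 contain the polynomial and the exponential bounds, and Section 6 concludes.

**2. The algorithm.** Consider a feasible problem

$$\min\{c^\top x \mid Ax=b,\ x+s=u,\ x,s\ge0\}. \tag{2.1}$$

Here $u>0$, and $A$ is the $m\times n$ incidence matrix of a connected network with the row of the root, node $0$, removed. The column of arc $(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. The dual maximizes $b^\top y-u^\top w$ subject to $A^\top y-w+z=c$ and $z,w\ge0$.

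Fix $0<\beta_0<\beta_1<\beta_2<1$ and $0<\gamma<1$. Implied constants may depend on these parameters. Put

$$v=(x,s),\qquad t=(z,w),\qquad d=z-w,\qquad \rho=b-Ax,\qquad \mu=\beta_1\frac{v^\top t}{2n}.$$

Let $\chi$ be the largest value of $\|A_B^{-\top}c_B\|$ over the bases $B$, so that $\chi\le m^{3/2}\|c\|_\infty$. The starting point is

$$x^0=s^0=\frac u2,\qquad y^0=0,\qquad z_i^0=\frac{2\mu_0}{\beta_1u_i}+\frac{c_i}2,\qquad w_i^0=\frac{2\mu_0}{\beta_1u_i}-\frac{c_i}2,$$

where $\mu_0>0$ satisfies $\mu_0\ge\chi\|\rho^0\|$ and $(1-\gamma)\mu_0\ge\max_i|c_i|u_i$. It belongs to the set $\mathcal K$ of points with $v,t\ge0$, $x+s=u$, $A^\top y+d=c$ and

$$v_it_i\ge\gamma\mu\quad(i=1,\dots,2n),\qquad \mu_0\|\rho\|\le\mu\|\rho^0\|. \tag{2.2}$$

This is the neighborhood of [8] with $\gamma_p=\mu_0/\|\rho^0\|$ and $\varepsilon_p=0$. A point of $\mathcal K$ with $\mu=0$ is optimal and ends the algorithm. At any other point, define

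$$\theta_i=\Big(\frac{z_i}{x_i}+\frac{w_i}{s_i}\Big)^{-1},\qquad f_i=\frac\mu{x_i}-\frac\mu{s_i}-d_i,\qquad L=A\Theta A^\top,\qquad \bar b=\rho-A\Theta f,$$

with $\Theta=\operatorname{diag}(\theta_i)$. PCG is applied to (1.1) with a symmetric positive definite preconditioner $M$ and initial guess zero. It performs at least one step (unless $\bar b=0$), and returns the first iterate whose residual $r=\bar b-L\Delta y$ satisfies

$$\|r\|\le\beta_0\|\rho\|. \tag{2.3}$$

The rest of the direction is determined by

$$\Delta x=-\Delta s=\Theta(A^\top\Delta y+f),\qquad t_i\Delta v_i+v_i\Delta t_i=\mu-v_it_i. \tag{2.4}$$

It preserves dual feasibility, and $r=\rho-A\Delta x$. After a step of length $\alpha$,

$$\rho(\alpha)=(1-\alpha)\rho+\alpha r,\qquad v_i(\alpha)t_i(\alpha)=(1-\alpha)v_it_i+\alpha\mu+\alpha^2\Delta v_i\Delta t_i, \tag{2.5}$$

$$\mu(\alpha)=(1-\alpha(1-\beta_1))\mu+\frac{\alpha^2\beta_1}{2n}\Delta v^\top\Delta t. \tag{2.6}$$

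The same stepsize $\alpha_k$ is used in the primal and dual spaces. We consider two rules for it.

* **Rule A.** Take the largest $\alpha\in(0,1]$ for which the new point is in $\mathcal K$ and $\mu(\alpha)\le(1-\alpha(1-\beta_2))\mu$. This is the stepsize $\bar\alpha$ of [8].
* **Rule B.** Do the same, with the further requirement $\mu(\alpha)\ge(1-\alpha(1-\beta_0))\mu$. Safeguards of this type are classical [13].

Let $\mathcal T$ be a maximum spanning tree for the weights $\theta_i$, and let $\bar{\mathcal T}$ be its complement. The diagonal preconditioner is $M=\operatorname{diag}(L)$. The DCMST preconditioner is

$$M=A_{\mathcal T}\Theta_{\mathcal T}A_{\mathcal T}^\top+\phi\operatorname{diag}(A_{\bar{\mathcal T}}\Theta_{\bar{\mathcal T}}A_{\bar{\mathcal T}}^\top)$$

with $\phi>0$, and the MST preconditioner is the case $\phi=0$.

We shall use the auxiliary sequence

$$\pi_0=\mu_0/\beta_1,\qquad \pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\mu_k. \tag{2.7}$$

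An *idle arc* has cost $0$ and capacity $2$, and joins a node of degree one and supply $1$ to the root. One can be appended to any network. We require that $M$ not couple its node to the others, which is automatic for the three preconditioners above. PCG then leaves that component of $\Delta y$ at zero. By (2.4), an idle arc has $x_i^k=s_i^k=1$ and $z_i^k=w_i^k=\pi_k$ for all $k$.

**3. The dual gap along a truncated direction.** We begin with two known facts.

PROPOSITION 3.1. *The vector $\tilde y=L^{-1}A\Theta c$ is a convex combination of the vectors $A_B^{-\top}c_B$. Hence $\|\tilde y\|\le\chi$.*

*Proof.* See [3]. □

PROPOSITION 3.2. *Let $P$ be a polynomial of degree at most $j$ with $P(0)=1$. After $j$ or more PCG steps, $\|r\|_{L^{-1}}\le\max_\lambda|P(\lambda)|\,\|\bar b\|_{L^{-1}}$, where $\lambda$ ranges over the eigenvalues of $M^{-1}L$. In particular, after one or more steps, $\|r\|_{L^{-1}}\le\frac{\kappa-1}{\kappa+1}\|\bar b\|_{L^{-1}}$ whenever $\kappa\ge\kappa(M^{-1}L)$.*

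*Proof.* See [1]. □

Fix an optimal solution $(v^*,y^*,t^*)$ with $y^*$ basic, so that $\|y^*\|\le\chi$. The *dual gap* $g=v^{*\top}t\ge0$ is the optimal value minus the current dual objective. The algorithm does not observe it, and it can be far larger than $\mu$.

A hat denotes the value after a full step, as in $\hat x=x+\Delta x$ and $\hat g=v^{*\top}(t+\Delta t)$. Thus $g_{k+1}=(1-\alpha_k)g_k+\alpha_k\hat g_k$. Set

$$\Lambda=2n\Big(\frac1\gamma+\frac1{\beta_1}\Big),\qquad \sigma=\Lambda\mu,\qquad E=\|\Delta y\|_L^2,$$

$$q=\|\bar b\|_{L^{-1}}^2-\|r\|_{L^{-1}}^2=2\bar b^\top\Delta y-E\ge0.$$

The inequality $q\ge0$ is the descent property that underlies truncated Newton methods [6].

By (2.2), $\sum_i(v_it_i+\mu^2/(v_it_i))\le\sigma$. The Cauchy–Schwarz inequality gives

$$\theta_i(a/x_i-a'/s_i)^2\le a^2/(x_iz_i)+a'^2/(s_iw_i)$$

for all $a,a'$. Apply this with $(a,a')$ equal to $(x_iz_i,s_iw_i)$, to $(\mu,\mu)$, and to their difference. We obtain

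$$\|d\|_\Theta,\ \|f+d\|_\Theta,\ \|f\|_\Theta\le\sqrt\sigma,\qquad\text{and hence}\qquad \|\Delta x\|_{\Theta^{-1}}\le\sqrt E+\sqrt\sigma. \tag{3.1}$$

LEMMA 3.3. *Let $\beta_*=\min\{\beta_1-\beta_0,\ \beta_2-\beta_1,\ 1-\beta_2\}$. Under either rule, $\alpha_k(E+\sigma)\ge\beta_*\mu/4$.*

*Proof.* Let $a_i=\Delta v_i\sqrt{t_i/v_i}$ and $a_i'=\Delta t_i\sqrt{v_i/t_i}$. Then $\|a\|=\|\Delta x\|_{\Theta^{-1}}$, and $\|a+a'\|\le\sqrt\sigma$ by (2.4). Therefore

$$\sum_i|\Delta v_i\Delta t_i|\le(\sqrt E+\sqrt\sigma)(\sqrt E+2\sqrt\sigma)\le4(E+\sigma).$$

If $\alpha\le\beta_*\mu/(4(E+\sigma))$, the quadratic terms in (2.5) and (2.6) are at most $\alpha\beta_*\mu$ in absolute value. This gives both bounds on $\mu(\alpha)$, and also

$$v_i(\alpha)t_i(\alpha)\ge(1-\alpha)\gamma\mu+\alpha\beta_2\mu\ge\gamma\mu(\alpha)>0.$$

Positivity follows by continuity. The last condition in (2.2) follows from $\|\rho(\alpha)\|\le(1-\alpha(1-\beta_0))\|\rho\|$ and the lower bound on $\mu(\alpha)$. □

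The next lemma shows that the truncation error can harm the dual gap only through the scalar $r^\top y$.

LEMMA 3.4. *At every iteration,*

$$\hat g\le g-E/4+2\sigma, \tag{3.2}$$

$$\hat g\le6\sigma-q/2-r^\top y, \tag{3.3}$$

$$|r^\top y|\le\sigma+\sqrt\sigma\,\|r\|_{L^{-1}}. \tag{3.4}$$

*Proof.* We use $A^\top\Delta y=\Delta w-\Delta z$ and the sum of the complementarity equations in (2.4):

$$g-\hat g=b^\top\Delta y-u^\top\Delta w=\rho^\top\Delta y-v^\top\Delta t=\rho^\top\Delta y+d^\top\Delta x+(v^\top t-2n\mu).$$

The last term is nonnegative. Substituting $\rho=\bar b+A\Theta f$ and the formula for $\Delta x$, and then applying (3.1), gives

$$g-\hat g\ge\bar b^\top\Delta y+(f+d)^\top\Theta A^\top\Delta y+d^\top\Theta f\ge\frac{E+q}2-\sqrt{\sigma E}-\sigma. \tag{3.5}$$

Since $\sqrt{\sigma E}\le E/4+\sigma$, this proves (3.2).

Next, $\tilde y-y=L^{-1}A\Theta d$, so $\|y-\tilde y\|_L\le\|d\|_\Theta\le\sqrt\sigma$. Also $\chi\|r\|\le\chi\|\rho\|\le\mu\le\sigma/4$, by (2.2), (2.3) and the choice of $\mu_0$. Splitting $y=\tilde y+(y-\tilde y)$ proves (3.4).

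Finally, the identity $(v-v^*)^\top(t-t^*)=\rho^\top(y-y^*)$ gives $g\le v^\top t-\rho^\top(y-y^*)$. Moreover

$$\rho^\top y=r^\top y+(\rho-r)^\top\tilde y+\Delta x^\top A^\top(y-\tilde y).$$

Consequently

$$g\le\sigma+3\chi\|\rho\|-r^\top y+\sqrt\sigma(\sqrt E+\sqrt\sigma)\le3\sigma+\sqrt{\sigma E}-r^\top y.$$

Combining this with (3.5) and $2\sqrt{\sigma E}-E/2\le2\sigma$ proves (3.3). □

THEOREM 3.5. *Let $\Phi_k=g_k+3\Lambda\mu_k/(1-\beta_2)$. For every preconditioner and either rule,*

$$\Phi_{k+1}\le\Phi_k-\beta_*\mu_k/16. \tag{3.6}$$

*In particular, $g_k=O(n\mu_0)$ and $\mu_k=O(n\mu_0/k)$.*

*Proof.* By (3.2) and Lemma 3.3,

$$g_{k+1}\le g_k-\alpha_k(E+\sigma)/4+3\alpha_k\sigma\le g_k-\beta_*\mu_k/16+3\Lambda\alpha_k\mu_k.$$

Both rules ensure $\alpha_k\mu_k\le(\mu_k-\mu_{k+1})/(1-\beta_2)$, which gives (3.6). Since $v^*\le2v^0$, we have $g_0\le2\Lambda\mu_0$, and thus $\Phi_0=O(n\mu_0)$. Now sum (3.6), using that $\mu_k$ decreases and $\Phi_k\ge0$. □

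**4. Polynomial bounds.** By (3.6), convergence is linear as long as the dual gap stays proportional to $\mu$. There are two ways of ensuring this.

THEOREM 4.1. *Suppose that rule B is used, and let $\nu=1$; or that rule A is used on a network with an idle arc, and let $\nu=n$. Let $0<\varepsilon<1$.*

*(i) If $\kappa(M^{-1}L)\le\kappa$ at every iteration, then $\mu_k\le\varepsilon\mu_0$ and $\|\rho^k\|\le\varepsilon\|\rho^0\|$ after $O(\nu n\kappa\log(2/\varepsilon))$ iterations.*

*(ii) Suppose instead that PCG is continued until both (2.3) and*

$$-r^\top y\le x^\top z+s^\top w \tag{4.1}$$

*hold. Then $O(\nu n\log(2/\varepsilon))$ iterations suffice, whatever the values of $\kappa(M^{-1}L)$.*

*Proof.* In case (i), Proposition 3.2 gives $q\ge(4/\kappa)\|r\|^2_{L^{-1}}$. By (3.3) and (3.4),

$$\hat g\le7\sigma+\sqrt\sigma\,\|r\|_{L^{-1}}-\frac2\kappa\|r\|^2_{L^{-1}}\le\Big(7+\frac\kappa8\Big)\sigma.$$

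In case (ii), (3.3) gives $\hat g\le7\sigma$. So $\hat g_k\le\Gamma\Lambda\mu_k$ for all $k$, with $\Gamma=7+\kappa/8$ or $\Gamma=7$. Since $g_0\le\Gamma\Lambda\pi_0$, induction with (2.7) yields $g_k\le\Gamma\Lambda\pi_k$.

Under rule B we have $\pi_k\le\mu_k/\beta_0$. Indeed, this holds for $k=0$, and it implies

$$\pi_{k+1}\le(1-\alpha_k+\alpha_k\beta_0)\mu_k/\beta_0\le\mu_{k+1}/\beta_0.$$

If there is an idle arc, then $2\pi_k\le(v^k)^\top t^k$, so $\pi_k\le n\mu_k/\beta_1$.

In both settings $\Phi_k=O(\nu n\Gamma)\mu_k$. By (3.6), each iteration multiplies $\Phi_k$ by at most $1-\Omega(1/(\nu n\Gamma))$. Finally, $g_0\le2\Lambda\mu_0$ implies $\mu_k/\mu_0\le2\Phi_k/\Phi_0$, and (2.2) bounds $\|\rho^k\|$. □

COROLLARY 4.2. *With the MST preconditioner and the test (2.3) alone, the accuracy of Theorem 4.1 is reached in $O(mn^2\log(2/\varepsilon))$ iterations under rule B. On a network with an idle arc it is reached in $O(mn^3\log(2/\varepsilon))$ iterations under rule A.*

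*Proof.* It suffices to recall that $\kappa(M^{-1}L)\le1+m(n-m)$. Bounds of this form are due to Vaidya (see [4]) and to Monteiro, O'Neal and Tsuchiya [15]. For a proof, note that $L-M$ is positive semidefinite. The trace of $M^{-1}(L-M)$ is the sum of $\theta_i/\theta_j$ over the arcs $i\notin\mathcal T$ and the tree arcs $j$ on the cycle closed by $i$ [20]. There are at most $m(n-m)$ terms, and each is at most $1$ because $\mathcal T$ is maximum. □

The test (4.1) costs one inner product per PCG step, and the exact solution passes it. It can also be met automatically by a one-vector projection, in the spirit of deflation [16]. Replace each PCG iterate by the vector of least energy error in the span of that iterate and $y$, and apply (2.3) to the result. Then $r^\top y=0$ and $q\ge0$, so the proof of (ii) applies.

**5. An exponential lower bound.** We now show that for the other two preconditioners the rate in Theorem 3.5 is the true one.

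THEOREM 5.1. *Fix $\beta_0,\beta_1,\beta_2,\gamma$ and either stepsize rule. Let $M$ be the diagonal preconditioner, or the DCMST preconditioner with a fixed $\phi>0$, and use the test (2.3) alone. There is an $\eta>0$ with the following property. For every sufficiently large integer $U$ there are*

* *a strictly feasible problem with five nodes, five arcs (one of them idle) and rational data of $O(\log U)$ bits, and*
* *a number $0<\varepsilon\le U^{-\eta}$,*

*such that*

$$\mu_k>\varepsilon\mu_0\quad\text{and}\quad\|\rho^k\|\ge\tfrac12\qquad\text{for all }k\le\eta/\varepsilon.$$

On the same problem and under the same rule, the MST preconditioner reaches $\|\rho^k\|<1/2$ in $O(\log U)$ iterations, by Corollary 4.2.

The networks are given in Table 5.1. All costs are zero, so any $\mu_0>0$ is allowed. The integer $H$ is a large constant chosen below, $U$ is large compared with $H$, and $R=U^6$. The last column is a strictly feasible, and hence optimal, flow $x^*$. We set $b=Ax^*$, so that $\|\rho^0\|\le U+2$.

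TABLE 5.1. *The test networks. Each uses one version of arc 4.*

| Arc | Ends | Capacity | $x^*$ |
|---|---|---|---|
| 1 | $(1,0)$ | $2U$ | $1/U$ |
| 2 | $(2,0)$ | $4$ | $1$ |
| 3 | $(2,3)$ | $2H$ | $H$ |
| 4 (diagonal case) | $(3,0)$ | $4$ | $1$ |
| 4 (DCMST case) | $(2,3)$ | $2R$ | $R$ |
| 5 (idle) | $(4,0)$ | $2$ | $1$ |

The mechanism is as follows. At first arc 1 dominates the infeasibility, and one PCG step passes the test. Arc 3 inflates the preconditioner at nodes 2 and 3, so their potentials drift a little and then freeze. As $\mu$ falls, the frozen potential drives $x_2$ towards zero. When the test finally detects this, Newton steps can only undo it very slowly.

Until further notice, implied constants depend on $\beta_0,\beta_1,\beta_2,\gamma,\phi$, but not on $H$ or $U$. Put $\ell_i=\min(x_i,s_i)$ and $p=x+\Theta f$. Then

$$\bar b=b-Ap,\qquad \hat x=p+\Theta A^\top\Delta y,\qquad r=b-A\hat x.$$

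Since $n=5$, all products satisfy $v_it_i\asymp\mu$. Together with (3.1), this gives

$$\theta_i\asymp\ell_i^2/\mu,\qquad p_i-x_i=O(\ell_i). \tag{5.1}$$

The idle arc gives $\pi_k\asymp\mu_k$, and then (2.7) gives $\pi_{k+1}\ge e^{-O(\alpha_k)}\pi_k$. Hence

$$\mu_l\ge\Omega(\mu_k)\exp\big(-O(\alpha_k+\dots+\alpha_{l-1})\big)\qquad(l>k). \tag{5.2}$$

The ratios $v_i^{k+1}/v_i^k$ and $t_i^{k+1}/t_i^k$ have sum at most $2+1/\gamma$ by (2.4), and product $\Omega(1)$ by (5.2). Therefore

$$v_i^{k+1}\asymp v_i^k. \tag{5.3}$$

Finally, $z_2+3w_2\le g=O(\mu_0)$ by Theorem 3.5. Thus

$$\ell_2=\Omega(\mu/\mu_0)=\Omega(\|\rho\|/U). \tag{5.4}$$

Call an iteration *short* if PCG stops after one step, and *long* otherwise.

LEMMA 5.2. *Suppose that $x_1^j\ge U^{-1/2}$ for all $j\le k$. Then the following hold at iteration $k$.*

*(a) $|\hat x_1|\le x_1/2$, and $\Delta x_i=O(\ell_i)$ for $i=1,3,5$. In the diagonal case, arc 4 has the same variables and directions as arc 2. In the DCMST case, $|x_4-R|\le H^2$ and $\Delta x_4=O(\ell_4)$.*

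*(b) If $x_1\ge H^2$, the iteration is short.*

*(c) If the iteration is short, then $\alpha_k=\Omega(1)$ and $\Delta y_2=\lambda(1-p_2+\delta)\mu/H^2$, where $\lambda\asymp1$ and $|\delta|\le1/4$.*

*(d) If the iteration is long, then $|\hat x_2-1|\le1/U$.*

*Proof.* We use induction on $k$. By (a) at the earlier iterations, $x_1\le U\le s_1$. Hence

$$\frac{p_1}{\theta_1}=\frac\mu{x_1}-\frac\mu{s_1}+\frac{w_1u_1}{s_1}\ge\frac\mu{x_1}-\frac{(1-\gamma)\mu}{s_1}\ge\frac{\gamma\mu}{x_1}.$$

With (5.1) this gives $-\bar b_1=p_1-1/U\asymp x_1$, and so $\bar b_1^2/\theta_1\asymp\mu$.

The first PCG iterate is $\omega\zeta$, where $\zeta=M^{-1}\bar b$ and $\omega=\bar b^\top\zeta/\zeta^\top L\zeta$. Node 1 forms the same $1\times1$ block in $L$ and $M$. It therefore contributes $\bar b_1^2/\theta_1$ to both the numerator and the denominator of $\omega$. Node 4 contributes nothing. We show below that nodes 2 and 3 contribute $O(\mu/H^2)$ to each. It follows that the first iterate has

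$$\omega=1+O(H^{-2}),\qquad E=O(\mu),\qquad r_1=(1-\omega)\bar b_1=O(x_1/H^2). \tag{5.5}$$

*The diagonal case.* Inductively, arcs 2 and 4 have identical variables, $y_2=y_3$, $x_3=H$ and $z_3=w_3$. Then $\bar b_2=\bar b_3=1-p_2=O(1)$ and $\theta_3\asymp H^2/\mu$.

The PCG iterates lie in the two-dimensional space $\{\Delta y_2=\Delta y_3,\ \Delta y_4=0\}$. So these properties persist, and the second iterate is exact. Moreover

$$\zeta_2=\zeta_3=\frac{1-p_2}{\theta_2+\theta_3}.$$

This gives (5.5), and $r_2=r_3=O(1)$ for the first iterate.

*The DCMST case.* We add to the induction hypothesis the inequalities

$$|x_4-R|\le H^2,\qquad |z_4-w_4|\le H^3z_4/R. \tag{5.6}$$

They imply $\theta_4\asymp R^2/\mu$, $p_4-R=O(H^3)$ and $|d_3|=|d_4|\le\mu/H$. One of $x_3,s_3$ is at least $H$, so one of $z_3,w_3$ is $O(\mu/H)$. Then both are, which gives $\ell_3\asymp H$ and $\theta_3\asymp H^2/\mu$. In particular, $\mathcal T$ omits arc 3.

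On nodes 2 and 3 we use the coordinates $(y_2,\ y_2-y_3)$. The right-hand side becomes $(1-p_2,\tau)$, with $\tau=H+R-p_3-p_4=O(H^3)$. The two blocks become

$$L'=\begin{pmatrix}\theta_2&0\\0&\theta_3+\theta_4\end{pmatrix},\qquad M'=\begin{pmatrix}\theta_2+2\phi\theta_3&-\phi\theta_3\\-\phi\theta_3&\theta_4+\phi\theta_3\end{pmatrix}.$$

Let $\zeta'=\zeta_2-\zeta_3$. Eliminating $\zeta_2$ gives $\zeta'=O(H^3\mu/R^2)$, and the two rows then read

$$\zeta_2=\frac{1-p_2+O(H^5/R^2)}{\theta_2+2\phi\theta_3},\qquad(\theta_3+\theta_4)\zeta'=\tau+O(1).$$

This gives (5.5). For the first iterate it also gives

$$r_2+r_3=O(1),\qquad -r_3=(1-\omega)\tau+O(1)=O(H),\qquad \hat x_3=O(H).$$

We next show that all later iterates are nearly exact. Put $\Xi=1+2\phi\theta_3/\theta_2$ and $\vartheta=\theta_3/\theta_4=O(H^2/R^2)$. By (5.4), $\ell_2=\Omega(U^{-3/2})$. Hence

$$\Omega(H^2)\le\Xi\le O(H^2U^3),\qquad \|\bar b\|_{L^{-1}}=O(U^{3/2}\sqrt\mu).$$

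The matrix $L'^{-1/2}M'L'^{-1/2}$ has diagonal entries $\Xi$ and $1+O(\vartheta)$, and the square of its off-diagonal entry is $O(\Xi\vartheta)$. So its eigenvalues are $\xi_1=O(\Xi)$ and $\xi_2=1+O(\vartheta)$. The eigenvalues of $M^{-1}L$ are $1$, $1/\xi_1$ and $1/\xi_2$.

Proposition 3.2 with $P(\lambda)=(1-\lambda)(1-\xi_1\lambda)$ shows that, after two or more steps,

$$\|r\|_{L^{-1}}=O(\Xi\vartheta\,U^{3/2}\sqrt\mu).$$

Each $\hat x_i$ differs from its value for the exact direction by at most

$$\sqrt{\theta_i}\,\|r\|_{L^{-1}}=O(H^4U^{9/2}/R)\le1/U.$$

The exact direction has $\hat x_1=1/U$, $\hat x_2=1$, $r=0$ and $\hat x_3=p_3+\theta_3\tau/(\theta_3+\theta_4)=O(H)$.

For both kinds of iteration, then, $\hat x_4-R=H-\hat x_3+r_3=O(H)$. By (2.4),

$$\hat z_4=\frac{\mu-z_4\Delta x_4}{x_4},\qquad \hat w_4=\frac{\mu+w_4\Delta x_4}{s_4},$$

and both equal $(1+O(H^2/R))\mu/R$. Thus the full step satisfies (5.6) when $H$ is large. These inequalities are convex, so the next iterate satisfies them too.

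*Both cases.* We have shown (d). Part (c) follows from (5.5), Lemma 3.3 and the formulas for $\zeta_2$. If $x_1\ge H^2$, the first iterate has

$$\|r\|=O(x_1/H^2+H)\le\beta_0(x_1-1/U)\le\beta_0\|\rho\|,$$

which is (b). Part (a) follows from $\hat x_1=1/U-r_1$ and the estimates above. □

*Proof of Theorem 5.1.* We follow the run through two phases.

*First phase: the potential freezes.* Let $K$ be the first index with $x_1^K<H^2$. By Lemma 5.2, the iterations $k<K$ are short, and each reduces $x_1$ and $\mu$ by a constant factor. By (5.3), $K=\Omega(\log U)$ and $x_1^K\asymp H^2$. So for some constant $\psi<1$,

$$\mu_k\le\psi^k\mu_0\quad(k\le K),\qquad \varepsilon_0:=\mu_K/\mu_0\le U^{-\Omega(1)}.$$

By Lemma 5.2(c), $|\Delta y_2^k|=O(\psi^k\mu_0/H^2)$ for $k<K$. Hence $|y_2^k|=O(\mu_0/H^2)$. Since $p_2^0=2$, the first step decreases $y_2$ by at least $\eta_1\mu_0/H^2$, where $\eta_1>0$ is a constant. Choose a constant $J$, independent of $H$, such that the steps $J<k<K$ together change $y_2$ by at most $\eta_1\mu_0/(2H^2)$.

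We have $d_2=-y_2$, so the definition of $f$ and (5.1) give

$$|p_2-2|=O(|x_2-2|+|y_2|/\mu),\qquad \hat x_2=p_2+O(H^{-2}).$$

By (5.2) and induction, $|p_2^k-2|\le C^{k+1}/H^2$ for $k<K$, with a constant $C\ge1$. Now fix $H$ large enough for Lemma 5.2 and for $C^{J+1}/H^2\le1/4$. Then $\Delta y_2^k<0$ for all $k\le J$. Therefore

$$z_2^K\ge-y_2^K\ge\frac{\eta_1\mu_0}{2H^2},\qquad\text{and so}\qquad x_2^K=O(H^2\varepsilon_0). \tag{5.7}$$

*Second phase: the recovery is slow.* From here on, constants may depend on $H$. Let $\eta_2\le1/4$ be a small positive constant. Let $K'$ be the first index $k\ge K$ with $x_2^k>\eta_2$ or $x_1^k<U^{-1/2}$, or $K'=\infty$ if there is none. Lemma 5.2 applies to all $k<K'$, and it gives $\|\rho^K\|=O(1)$.

For $K\le k<K'$ we have $\rho_2+\rho_3\ge1-x_2\ge3/4$, so $\|\rho^k\|\ge1/2$. Since $\|\rho^{k+1}\|\le(1-\alpha_k(1-\beta_0))\|\rho^k\|$, it follows that

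$$\sum_{K\le k<K'}\alpha_k=O(1).$$

This has three consequences.

* Only $O(1)$ iterations of this phase are short, by Lemma 5.2(c).
* Throughout the phase $\mu_k\asymp\mu_K$, by (5.2).
* The flow $x_1$ remains $\Omega(1)$, because $x_1^{k+1}/x_1^k\ge\max\{1-3\alpha_k/2,\ \Omega(1)\}\ge e^{-O(\alpha_k)}$. So the phase can only end with $x_2^{K'}>\eta_2$.

Consider a long iteration of this phase. Then $1/2\le\Delta x_2\le2$. If $\eta_2$ is small enough, (2.4) gives $-\Delta z_2\asymp\mu/x_2^2$. Nonnegativity of $z_2$ forces $\alpha_k=O(x_2)$.

Apart from the pair $(x_2,z_2)$ and its copy in the diagonal case, every pair has $\Delta v_i=O(v_i)$, and hence $\Delta v_i\Delta t_i=O(\mu)$. Therefore

$$-\Delta v^\top\Delta t\asymp\mu/x_2^2,\qquad \Delta v^\top\Delta t\ge2\Delta x_2\Delta z_2-O(\mu). \tag{5.8}$$

We claim that *if iterations $k-1$ and $k$ of this phase are both long, then $\alpha_k=O((x_2^k)^2)$.* By (2.6) and (5.8), this holds whenever $\mu_{k+1}\ge(1-2\alpha_k)\mu_k$. That settles rule B.

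For rule A we use the identity

$$v_i(\alpha)t_i(\alpha)-\gamma\mu(\alpha)=(1-\alpha)(v_it_i-\gamma\mu)+\alpha(1-\gamma\beta_1)\mu+\alpha^2\Big(\Delta v_i\Delta t_i-\frac{\gamma\beta_1}{10}\Delta v^\top\Delta t\Big). \tag{5.9}$$

At iteration $k-1$ we have $\alpha_{k-1}=O(\eta_2)<1$ and $\Delta v^\top\Delta t<0$. So the upper bound on $\mu(\alpha)$ holds strictly at $\alpha_{k-1}$. By (5.9), so does the centrality condition of every pair other than $(x_2,z_2)$ and its copy. Because $\alpha_{k-1}$ is maximal, one of the remaining constraints is tight at iterate $k$.

* If $x_2^kz_2^k=\gamma\mu_k$, apply (5.9) to this pair at iteration $k$. By (5.8), the last bracket is $-\Omega(\mu/x_2^2)$. The left side is nonnegative at $\alpha_k$, so $\alpha_k=O(x_2^2)$.
* If $\mu_0\|\rho^k\|=\mu_k\|\rho^0\|$, then (2.2) and (2.5) give $\mu_{k+1}/\mu_k\ge\|\rho^{k+1}\|/\|\rho^k\|\ge1-2\alpha_k$.

This proves the claim.

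An iteration covered by the claim decreases $1/x_2$ by at most $2\alpha_k/x_2^2=O(1)$. The phase has only $O(1)$ other iterations, and by (5.3) each changes $1/x_2$ by a bounded factor. If $K'$ is finite, (5.7) therefore yields

$$\frac1{\eta_2}>\frac1{x_2^{K'}}\ge\Omega(1/\varepsilon_0)-O(K'-K).$$

So $K'=\Omega(1/\varepsilon_0)$ in all cases. Both $\mu_k$ and $\|\rho^k\|$ are nonincreasing, so $\mu_k=\Omega(\varepsilon_0\mu_0)$ and $\|\rho^k\|\ge1/2$ for every $k<K'$. Take $\varepsilon$ to be a small constant multiple of $\varepsilon_0$, and then take $\eta$ small. □

**6. Concluding remarks.** The preference of [8] for the MST preconditioner has a justification that experiments on individual linear systems cannot reveal. Among the three preconditioners, it is the only one for which the algorithm of Section 2 has a polynomial iteration bound with the test (2.3) alone. Any fixed positive compensation destroys this property, and the test (4.1) restores it.

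The failure does not show in the inner iteration counts. In the diagonal example PCG never takes more than two steps, so a rule that changes preconditioner when that count becomes large would not intervene. The second phase of the proof also applies verbatim to exact directions. Even a switch to a direct solver at iteration $K$ therefore comes too late.

Some questions remain open. Up to accuracy $\varepsilon$, the diagonal example has $\kappa(M^{-1}L)=O(\varepsilon^{-2})$ by (5.4). The best exponent of $\kappa$ in Theorem 4.1(i) thus lies between $1/2$ and $1$. We do not know whether the idle arc can be dispensed with under rule A. Our lower bound uses equal stepsizes of maximal length, and does not cover unequal primal and dual steps or other heuristics of practical codes. We have not measured the cost of (4.1) computationally.

**REFERENCES**

[1] O. Axelsson, *Iterative Solution Methods*, Cambridge University Press, 1994.

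[2] V. Baryamureeba and T. Steihaug, *On the convergence of an inexact primal-dual interior point method for linear programming*, in Large-Scale Scientific Computing, Lecture Notes in Computer Science 3743, Springer, 2006.

[3] A. Ben-Tal and M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications, 139 (1990), pp. 165–170.

[4] M. Bern, J. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, *Support-graph preconditioners*, SIAM Journal on Matrix Analysis and Applications, 27 (2006), pp. 930–951.

[5] J. Cornelis and W. Vanroose, *Convergence analysis of a regularized inexact interior-point method for linear programming problems*, arXiv:2105.01333, 2021.

[6] R. S. Dembo and T. Steihaug, *Truncated-Newton algorithms for large scale unconstrained optimization*, Mathematical Programming, 26 (1983), pp. 190–212.

[7] G. Dexter, A. Chowdhury, H. Avron, and P. Drineas, *On the convergence of inexact predictor-corrector methods for linear programming*, arXiv:2202.01756, 2022.

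[8] J. J. Júdice, J. M. Patrício, L. F. Portugal, M. G. C. Resende, and G. Veiga, *A study of preconditioners for network interior point methods*, Computational Optimization and Applications, 24 (2003), pp. 5–35.

[9] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Mathematical Programming, 61 (1993), pp. 263–280.

[10] J. Korzak, *Convergence analysis of inexact infeasible-interior-point algorithms for solving linear programming problems*, SIAM Journal on Optimization, 11 (2000), pp. 133–148.

[11] S. Mehrotra and J. Wang, *Conjugate gradient based implementation of interior point methods for network flow problems*, in Linear and Nonlinear Conjugate Gradient Related Methods, L. Adams and J. Nazareth, eds., SIAM, 1995.

[12] S. Mizuno and F. Jarre, *Global and polynomial-time convergence of an infeasible-interior-point algorithm using inexact computation*, Mathematical Programming, 84 (1999), pp. 105–122.

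[13] S. Mizuno, M. Kojima, and M. J. Todd, *Infeasible-interior-point primal-dual potential-reduction algorithms for linear programming*, SIAM Journal on Optimization, 5 (1995), pp. 52–67.

[14] R. D. C. Monteiro and J. W. O'Neal, *Convergence analysis of a long-step primal-dual infeasible interior-point LP algorithm based on iterative linear solvers*, tech. report, Georgia Institute of Technology, 2003.

[15] R. D. C. Monteiro, J. W. O'Neal, and T. Tsuchiya, *Uniform boundedness of a preconditioned normal matrix used in interior-point methods*, SIAM Journal on Optimization, 15 (2004), pp. 96–100.

[16] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM Journal on Numerical Analysis, 24 (1987), pp. 355–365.

[17] L. F. Portugal, M. G. C. Resende, G. Veiga, and J. J. Júdice, *A truncated primal-infeasible dual-feasible network interior point method*, Networks, 35 (2000), pp. 91–108.

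[18] M. G. C. Resende and G. Veiga, *An implementation of the dual affine scaling algorithm for minimum cost flow on bipartite uncapacitated networks*, SIAM Journal on Optimization, 3 (1993), pp. 516–537.

[19] L. Schork and J. Gondzio, *An inexact potential reduction method for linear programming*, arXiv:1608.00020, 2016.

[20] D. A. Spielman and J. Woo, *A note on preconditioning by low-stretch spanning trees*, arXiv:0903.2816, 2009.

[21] Q.-J. Yeh, *A reduced dual affine scaling algorithm for solving assignment and transportation problems*, PhD thesis, Columbia University, 1989.
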